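\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsI}{\varepsilon^{(\mathrm{I})}}
\newcommand{\epsC}{\varepsilon^{(\mathrm{C})}}
\newcommand{\FI}{\mathcal{F}^{(\mathrm{I})}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Maximal Uniform Breakdown Points of Composite Estimators for Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite robust estimators for linear mixed models use the observations of a unit two at a time, and are known to resist contamination of almost $1/4$ of the cells in each column. We determine how far this approach can be taken when the random effects are independent. The contaminated cells may form any pattern, and we require the Kullback--Leibler bias of the estimated covariance matrix to be bounded uniformly over the parameter space. For every design we find the highest breakdown point that a functional of the bivariate marginals can guarantee for all densities of the effects. It is always $0$, $1/2$, or a term of the sequence $1/4,2/7,5/16,18/55,\ldots$, whose limit is $(3-\sqrt5)/2\approx0.382$. It is zero, even for normal data and casewise contamination, for a random intercept and slope at three or more distinct times, and for two crossed factors with interaction. For nested designs we solve the same problem at the normal model for marginals of every dimension $r\ge2$. For a random intercept the answer tends to $2/\bigl(3+\sqrt{1+4/(r-1)^2}\bigr)$ as the size of the units grows. All the positive bounds are attained by estimators that are Fisher consistent at the normal model.
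\end{abstract}

\section{Introduction}

In this paper we study how much robustness is available to an estimator that sees only low dimensional marginals of the data. \citet{AVYZ} showed that a few outlying cells in each column may spoil most rows of a data matrix. For linear mixed models, \citet{AY} dealt with this by adapting the composite likelihood of \citet{L}. Their composite S- and $\tau$-estimators combine robust scales computed from pairs of coordinates. For the $\tau$-estimator they gave lower bounds for the breakdown point that are close to $1/2$ under casewise contamination and to $1/4$ under cellwise contamination. It is natural to ask whether a better use of pairs can exceed $1/4$, and what is gained with triples or longer subvectors.

To our knowledge, later work has not answered these questions. \citet{LGR} studied the casewise breakdown point of S-estimators with structured covariance matrices. \citet{RRa} obtained upper bounds on cellwise breakdown points from equivariance and exact fit properties, and proposed examining the composite approach under adversarial cellwise outliers. Cellwise breakdown points close to $1/2$ at a fixed sample are reached by the cellwise MCD, which imposes a lower bound on the eigenvalues \citep{RRb}, and by cellwise LTS regression \citep{RRc}. \citet{LPRT} gave lower bounds for the error of unrestricted estimators of a mean. \citet{GAB} introduced a general class of composite divergence estimators and derived their influence functions.

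We consider all functionals that depend only on the $r$-dimensional marginals, with no assumption of equivariance, continuity or consistency. We ask that the bias be bounded uniformly in the parameters, which is more demanding than the definition of \citet{AY}. For $r=2$ and any design with independent random effects, we find the best breakdown point that can be guaranteed for all densities of the effects. It is determined by one integer computed from the design. For classification designs with $r\le3$, and nested designs with any $r$, we find the best breakdown point at the normal model itself.

The answer depends strongly on the design. For a random intercept and $p\geq 3$ observations per unit, pairs allow more than $1/4$, which the composite $\tau$-estimator does not achieve, but they never allow $0.382$. In the two models used as illustrations by \citet{AY}, no pairwise functional has a positive uniform breakdown point.

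Several of our tools are known. Bounding the bias through two overlapping neighborhoods is classical \citep{DL}. The duality between polynomials of degree $r$ and distributions with equal $r$-dimensional marginals was studied by \citet{BIVW}, and nearly equal marginals by \citet{BW}. Our scale for $r=2$ is a quantile of pooled pairwise differences, an idea due to \citet{RC} and applied to variance components by \citet{MU}. The extremal polynomials in Appendix \ref{app:const} are of Bernstein--Szeg\H{o} type.

Section \ref{sec:model} gives the model and notation, and Section \ref{sec:est} defines the estimator. Section \ref{sec:bp} states the breakdown results, Section \ref{sec:ex} applies them to common designs, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Model and Notation}\label{sec:model}

A unit consists of a response $y\in\mathbb{R}^p$, $p\ge2$, and a matrix $x$ of covariables with rows $x_1,\ldots,x_p$. Its $j$-th cell is $(y_j,x_j)$. We assume
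\begin{equation}\label{model}
y=x\beta+u,\qquad u=\sum_{k=0}^{J}\theta_k^{1/2}Z_k\zeta_k ,
\end{equation}
where $Z_0=I_p$, the $Z_k$ are known nonzero matrices with $p$ rows, and $\beta$ and $\theta\in(0,\infty)^{J+1}$ are unknown. The distribution of $x$ is fixed and arbitrary, and may be degenerate. The joint distribution $H$ of the $\zeta_k$ always satisfies the following condition.

\begin{description}
\item[A1] $x,\zeta_0,\ldots,\zeta_J$ are independent, and each $\zeta_k$ has a density, mean zero and identity covariance matrix.
\end{description}

The normal case is denoted by $H_N$, and the distribution of $(y,x)$ by $P_{\beta,\theta,H}$. The covariance matrix of $u$ is $\Sigma(\theta)=\sum_k\theta_kZ_kZ_k^\top$. As in the Monte Carlo study of \citet{AY}, the error of an estimate $\widehat\Sigma$ is measured by
\[
\mathrm{KLD}(\widehat\Sigma,\Sigma)=\operatorname{trace}(\widehat\Sigma\Sigma^{-1})-\log\det(\widehat\Sigma\Sigma^{-1})-p .
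\]
Bounding KLD is equivalent to bounding the eigenvalues of $\widehat\Sigma\Sigma^{-1}$ away from $0$ and $\infty$.

\subsection{Composite functionals}

\begin{definition}
Let $T$ assign a positive definite $p\times p$ matrix to each distribution $F$ of $(y,x)$. It is composite of order $r$ if $T(F)=T(F')$ whenever every set of at most $r$ cells has the same distribution under $F$ and $F'$.
\end{definition}

The functionals of the composite S- and $\tau$-estimators have order $2$. So do those of pairwise divergence estimators and of matrices assembled from robust pairwise correlations.

\subsection{The index of a design}

For $S\subseteq\{0,\ldots,J\}$ let $Z_S$ be formed by the columns of the $Z_i$, $i\in S$, with $Z_\emptyset=0$. Let $L_S$ be its column space and $z_j^S$ its $j$-th row. We write $L_k$ and $z_j^k$ when $S=\{k\}$.

A couple $(S,k)$ is \emph{proper} if $L_k\not\subseteq L_S$. This means that $\theta_k$ still matters for KLD when the variances in $S$ are very large. A proper couple is \emph{marginal} if $z_j^S=0\ne z_j^k$ for some $j$. A \emph{block} for $(S,k)$ is a set $D$ of cells, with numbers $c_j\neq0$, such that
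\[
\text{the } c_jz_j^S,\ j\in D,\text{ are all equal, and the } c_jz_j^k,\ j\in D,\text{ are all different.}
\]

\begin{definition}
The design is marginal if all its proper couples are marginal. Otherwise its index $m\geq1$ is the minimum, over the proper couples that are not marginal, of the size of the largest block.
\end{definition}

In a \emph{classification design} each $Z_k$ is the $0$--$1$ incidence matrix of a partition of the cells, called a factor. Such a design is \emph{nested} if, of any two factors, one refines the other.

Finally, for $m\ge1$ and $r\ge2$ let
\begin{equation}\label{lp}
\eps_{m,r}=\frac1m\min\ \max\{E(m-K),\,E(K'-1)\},
\end{equation}
where the minimum is over random variables $K,K'$ in $\{1,\ldots,m\}$ with
\begin{equation}\label{mom}
E\binom{K}{s}=E\binom{K'}{s},\qquad 2\le s\le r .
\end{equation}
This is a finite linear program. Taking $K$ and $K'$ uniform shows that $\eps_{m,r}\le(m-1)/(2m)$.

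To interpret (\ref{lp}), think of $m$ observations with a large common random intercept. If the error variance is tiny they are almost tied, and leaving only $K$ of them tied takes $m-K$ outliers. If it is not tiny, creating a tie among $K'$ of them takes $K'-1$ outliers. Under (\ref{mom}), sets of $r$ cells show the same patterns of ties in both cases.

\section{Composite Signed Quantile Estimator}\label{sec:est}

Let $m\ge2$, and replace $r$ by $\min(r,m)$, which does not change $\eps_{m,r}$. By Lemma \ref{lem:poly} there are $a_2,\ldots,a_r$ and $c>0$ such that $f(k)=\sum_{s=2}^ra_s\binom ks$ satisfies
\begin{equation}\label{f}
0\le f(k)\le\frac{k-1}{m},\qquad f(k)\ge\eps_{m,r}+c\Bigl(\eps_{m,r}-\frac{m-k}{m}\Bigr),\qquad k=1,\ldots,m.
\end{equation}
For a random vector $w\in\mathbb{R}^m$ put
\[
G(t)=\sum_{2\le|A|\le r}a_{|A|}\,P\Bigl(\max_{j,l\in A}|w_j-w_l|\le t\Bigr),\qquad
\Psi(s)=\int_0^s\bigl(G(e^v)-\eps_{m,r}\bigr)\,dv ,
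\]
where $A$ ranges over subsets of $\{1,\ldots,m\}$. The \emph{signed quantile} is $Q(w)=e^s$, where $s$ is the smallest minimizer of $\Psi$, and $Q(w)=0$ if there is no smallest minimizer. The weights $a_s$ may be negative. For $r=2$ one may take $a_2=2/m^2$ (see Appendix \ref{app:const}), and $Q$ is then the quantile of order $m\eps_{m,2}/(m-1)$ of the pooled differences $|w_j-w_l|$.

Suppose that the design is marginal or has index $m\geq2$. To each proper couple $\pi=(S,k)$ we attach a scale $q_\pi(F)$ and a finite set $\Omega_\pi\subset\mathbb{R}^p$. Let $\mathbf{e}_j$ be the $j$-th coordinate vector. If $\pi$ is marginal, we fix $j$ with $z_j^S=0\neq z_j^k$ and put
\[
q_\pi(F)=\inf_\beta\operatorname{med}|y_j-x_j\beta|,\qquad\Omega_\pi=\{\mathbf{e}_j\}.
\]
Otherwise we fix a block $D$ with exactly $m$ cells and put
\[
q_\pi(F)=\inf_\beta Q\bigl((c_j(y_j-x_j\beta))_{j\in D}\bigr),\qquad
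\Omega_\pi=\{c_j\mathbf{e}_j-c_l\mathbf{e}_l:\ j,l\in D,\ j\ne l\}.
\]
In both cases
\begin{equation}\label{contr}
Z_S^\top\omega=0\quad\text{and}\quad Z_k^\top\omega\ne0\qquad\text{for all }\omega\in\Omega_\pi .
\end{equation}
Let $v_\pi^-(\theta)$ and $v_\pi^+(\theta)$ be the minimum and maximum of $\omega^\top\Sigma(\theta)\omega$ over $\Omega_\pi$, and let
\[
\Delta(\theta,F)=\max_\pi\max\left\{\frac{v_\pi^-(\theta)}{q_\pi(F)^2},\ \frac{q_\pi(F)^2}{v_\pi^+(\theta)}\right\}.
\]
The constant $C_0=\sup_{\beta,\theta}\Delta(\theta,P_{\beta,\theta,H_N})$ is finite by Lemma \ref{lem:delta}.

Robustness comes from $\Delta$, and a second term gives Fisher consistency. Use the superscript $jl$ for restriction to the cells $j$ and $l$. Let $d(\beta,\theta,F)$ be the maximum over $j<l$ of the Kolmogorov distance between the distribution of $(y^{jl}-x^{jl}\beta,\,x^{jl})$ and the product of $N_2(0,\Sigma^{jl}(\theta))$ with the distribution of $x^{jl}$. We define $T_r(F)=\Sigma(\widehat\theta)$, where
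\begin{equation}\label{est}
(\widehat\beta,\widehat\theta)=\arg\min_{\beta,\theta}\ \bigl[\max\{\Delta(\theta,F),C_0\}+d(\beta,\theta,F)\bigr].
\end{equation}
If the infimum is not attained, we take a point within $1$ of it. All choices are made by a rule that depends only on the objective function. Then $T_r$ is composite of order $r$, and the estimator is its value at the empirical distribution.

\section{Breakdown point}\label{sec:bp}

Let $\FI_\eps(P)$ be the set of distributions of $(\check y,\check x)$ that can be coupled with $(y,x)\sim P$ so that each cell is changed with probability at most $\eps$. This is the population form of the neighborhood that \citet{AY} use for the breakdown point under independent contamination. As there, the changed cells may form any pattern. The classical neighborhood $\mathcal{F}^{(\mathrm{C})}_\eps(P)$ consists of the mixtures $(1-\eps)P+\eps P'$.

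\begin{definition}
The uniform breakdown point of $T$ at $H$ under cellwise contamination is
\[
\epsI(T,H)=\sup\Bigl\{\eps:\ \sup_{\beta,\theta}\ \sup_{F\in\FI_\eps(P_{\beta,\theta,H})}\mathrm{KLD}(T(F),\Sigma(\theta))<\infty\Bigr\},
\]
with $\sup\emptyset=0$. Using $\mathcal{F}^{(\mathrm{C})}_\eps$ instead defines $\epsC(T,H)\ge\epsI(T,H)$.
\end{definition}

Without the supremum over $\theta$ the problem would have a trivial solution. The matrix $(\inf_\beta\operatorname{med}|y_1-x_1\beta|)^2I_p$ has finite bias at each fixed $\theta$ for all $\eps<1/2$, although it ignores the covariance structure.

\begin{theorem}\label{th:lower}
Let $r\ge2$, and let the design be marginal or have index $m\ge2$. Then $T_r(P_{\beta,\theta,H_N})=\Sigma(\theta)$ for all $\beta,\theta$. For every $H$ satisfying A1, $\epsI(T_r,H)\ge1/2$ if the design is marginal, and $\epsI(T_r,H)\ge\eps_{m,r}$ otherwise.
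\end{theorem}

No functional exceeds $1/2$, since the equal mixture of two model distributions is within $1/2$ of both. This settles the marginal designs. The next theorem is our main result.

\begin{theorem}\label{th:upper}
Let the design have index $m$, and let $T$ be any composite functional of order $r\ge2$.
\begin{description}
\item[(a)] If $r=2$, then $\inf_H\epsI(T,H)\le\eps_{m,2}$, the infimum being over all $H$ that satisfy A1.
\item[(b)] If the design is nested, or if it is a classification design and $r\le3$, then $\epsI(T,H_N)\le\eps_{m,r}$.
\item[(c)] If $r=2$ and $m=1$, then $\epsC(T,H_N)=\epsI(T,H_N)=0$.
\end{description}
\end{theorem}

By Theorem \ref{th:lower} all these bounds are sharp. It remains to evaluate them.

\begin{theorem}\label{th:const}
For all $m\ge1$,
\begin{equation}\label{pairs}
\eps_{m,2}=\max_{i=0,\ldots,m-1}\frac{i(2m-1-i)}{m(m+2i)} .
\end{equation}
For every $r\ge2$ and $m\geq1$,
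\begin{equation}\label{limit}
\eps_{m,r}<\lim_{m'\to\infty}\eps_{m',r}=\frac{2}{3+\sqrt{1+4/(r-1)^2}} .
\end{equation}
\end{theorem}

The limit in (\ref{limit}) equals $\frac12-\frac{1}{4(r-1)^2}+O(r^{-4})$. For $r=2,3,4,5$ it is approximately $0.382$, $0.453$, $0.476$ and $0.486$. Table \ref{tab} gives some values for pairs.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lcccccccc}
\hline
$m$ & 1 & 2 & 3 & 4 & 5 & 6 & 12 & limit\\ \hline
$\eps_{m,2}$ & 0 & $1/4$ & $2/7$ & $5/16$ & $18/55$ & $1/3$ & $14/39$ & $(3-\sqrt5)/2$\\ \hline
\end{tabular}
\end{center}
\caption{Best uniform breakdown point that a pairwise functional can guarantee under A1, for a design of index $m$.}\label{tab}
\end{table}

The gain over $1/4$ cannot be obtained by a finer analysis of the original estimator.

\begin{theorem}\label{th:tau}
Consider the random intercept model with $J=1$ and $x=Z_1=(1,\ldots,1)^\top$. Let $T$ be the composite $\tau$-functional of \citet{AY}, with their constant $b=1/2$ and with $\rho_1,\rho_2$ satisfying their conditions. Then $\epsI(T,H_N)\le1/4$ for every $p\geq2$.
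\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Random intercept and nested factors}

For a random intercept the only proper couple that is not marginal is $(\{1\},0)$, so $m=p$. The best uniform breakdown point of order $r$ at the normal model is therefore $\eps_{p,r}$. With $p=6$, pairs give exactly $1/3$.

More generally, suppose that a unit is split into $n_1\ge2$ groups, each of these into $n_2\ge2$ groups, and so on down to single cells, with a random effect for the unit and for every level. Then $m=\min_in_i$.

\subsection{Growth curves and crossed factors}

Suppose that there are a random intercept and a random slope at $p\ge3$ distinct times $t_j$. Let $S$ consist of these two effects and let $k=0$. The rows $z_j^S=(1,t_j)$ are nonzero and no two are proportional, so $m=1$. The autism model of \citet{AY} contains such a design as the submodel with uncorrelated random coefficients, and an upper bound for a submodel holds for the full model.

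Their Monte Carlo study uses the model $y_{fgh}=x_{fgh}\beta+a_f+b_g+c_{fg}+e_{fgh}$, with two crossed factors and their interaction. Let $S$ consist of the main effects and let $k$ be the interaction. This couple is proper if both factors have at least two levels. Cells with proportional rows $z_j^S$ share the same $(f,g)$ and hence the same $z_j^k$. Again $m=1$.

In both models, then, every pairwise functional has uniform breakdown point zero, even under classical contamination. This does not contradict the bounds of \citet{AY}, which concern a fixed sample. Here the bias becomes unbounded as the ratios of the variance components grow.

The failure is caused by the restriction to pairs. In the autism submodel and in the $2\times2\times3$ simulation design, each proper couple has a vector $\omega$ satisfying (\ref{contr}) with at most four nonzero entries. With $\Omega_\pi=\{\omega\}$ and $q_\pi=\inf_\beta\operatorname{med}|\omega^\top(y-x\beta)|$, the proof of Theorem \ref{th:lower} gives a functional of order $4$ with $\epsC=1/2$ and $\epsI\ge1/8$.

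\section{Conclusions}\label{sec:concl}

For mixed models with independent random effects, the uniform cellwise breakdown point that pairs can guarantee under A1 is determined by the index of the design. Unless the design is marginal it is below $(3-\sqrt5)/2$, and for common longitudinal and crossed designs it is zero. For nested designs of large index, subvectors of length $r$ fall short of $1/2$ by about $1/(4(r-1)^2)$ when $r$ is large.

We have not determined the optimum for $r\geq3$ outside the cases of Theorem \ref{th:upper}(b), nor the pairwise optimum at the normal model alone outside (b) and (c). The estimator $T_r$ was built to show that the bounds are attained, and we have not studied its efficiency or its computation.

\appendix

\section{Lower Bounds}

Throughout this Appendix $\eps^*=\eps_{m,r}$. The inequalities $0\le f(k)\le(k-1)/m$ in the first lemma do not follow from duality alone. They are needed because outliers may create several groups of ties in one unit.

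\begin{lemma}\label{lem:poly}
For $2\le r\le m$ there are $a_2,\ldots,a_r$ and $c>0$ satisfying (\ref{f}).
\end{lemma}

\begin{proof}
Linear programming duality for (\ref{lp}) gives $\lambda\in[0,1]$, a polynomial $g$ in the span of $\binom k2,\ldots,\binom kr$, and numbers $A,B$ with $A+B=m\eps^*$, such that
\[
\ell^-(k):=A-\lambda(m-k)\ \le\ g(k)\ \le\ (1-\lambda)(k-1)-B=:\ell^+(k),\qquad k=1,\ldots,m .
\]
By complementary slackness, an optimal $K$ is supported where $g=\ell^-$ and an optimal $K'$ where $g=\ell^+$. Note that $g(0)=g(1)=0$. We claim that $B=0$ and that $g\ge0$ on $\{1,\ldots,m\}$.

If $\ell^-\equiv\ell^+$, then $\lambda=1/2$ and $g(k)=(k-1)/2$ on this set, and the claim holds. Otherwise the two lines meet in $[1,m]$ at most at one endpoint. If $K$ and $K'$ had the same distribution, both would equal that endpoint, giving $m\eps^*=m-1$, which is false. So the difference $\nu$ of their distributions is nonzero. By (\ref{mom}) it annihilates every polynomial $h$ of degree at most $r$ with $h(0)=h(1)$.

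The measure $\nu$ changes sign at least $r$ times. Indeed, suppose that it changes sign only at $t_1,\ldots,t_n\in(1,m)$, chosen outside its support, with $n<r$. Put $h_0(k)=\prod_i(k-t_i)$ and $\alpha=h_0(0)/h_0(1)-1\ge0$. Then $h(k)=(1+\alpha k)h_0(k)$ satisfies $h(0)=h(1)$ and $\int h\,d\nu\ne0$, a contradiction.

Hence there are integers $1\le k_0<\cdots<k_r\le m$ that are alternately lower points ($g=\ell^-$) and upper points ($g=\ell^+$). Let $s_i$ be the slope of the chord of $g$ over $[k_{i-1},k_i]$. For $0<i<r$ we have $s_i\ge1-\lambda\ge s_{i+1}$ at an upper point and $s_i\le\lambda\le s_{i+1}$ at a lower point. Moreover $s_i\neq s_{i+1}$, because the lines do not meet twice.

Choose $\xi_0\in(0,1)$ with $g'(\xi_0)=0$, and $\xi_i\in(k_{i-1},k_i)$ with $g'(\xi_i)=s_i$. For $0<i<r$ choose $\eta_i\in(\xi_i,\xi_{i+1})$ where $g''$ has the sign of $s_{i+1}-s_i$. These signs alternate and $g''$ has degree at most $r-2$. So $g''$ has one zero in each $(\eta_i,\eta_{i+1})$ and no other zeros. In particular its sign is constant on $[\xi_0,\eta_1]$, and so $s_1$ has the strict sign of $s_2-s_1$.

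If $k_1$ were an upper point we would have $s_1\ge0>s_2-s_1$. So $k_1$ is a lower point, $k_0$ is an upper point, and $0<s_1<s_2$. On $[\xi_0,\xi_2]$ the function $g'$ increases, or first increases and then decreases. Thus $g'>0$ on $(\xi_0,\xi_2]\supset[1,k_1]$, and $g\ge0$ on $[1,k_1]$. For integers $k>k_1$ we have $g(k)\ge\ell^-(k)\ge\ell^-(k_1)=g(k_1)>0$. If $k_0>1$, the chord over $[1,k_0]$ would have slope at least $1-\lambda\ge s_1$, although $g'$ increases strictly on $[1,\xi_1]$. So $k_0=1$ and $B=-g(1)=0$. This proves the claim.

Now $A=m\eps^*>0$, since $K=m$, $K'=1$ violates (\ref{mom}). If $\lambda=0$ then $A\le g(1)=0$, and if $\lambda=1$ then $A\le g(m)\le0$. Hence $0<\lambda<1$, and we take $f=g/((1-\lambda)m)$ and $c=\lambda/(1-\lambda)$.
\end{proof}

\begin{lemma}\label{lem:Q}
Let $\eps<\eps^*$. There are $\kappa,C>0$ such that the following holds for all $t>0$ and all random vectors $w,w^\circ\in\mathbb{R}^m$ with $P(w_j\ne w_j^\circ)\le\eps$ for each $j$.
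\begin{description}
\item[(i)] If $P(\min_{j\ne l}|w^\circ_j-w^\circ_l|\le t)\le\kappa$, then $Q(w)\ge t/C$.
\item[(ii)] If $P(\max_{j,l}|w^\circ_j-w^\circ_l|>t)\le\kappa$, then $Q(w)\le Ct$.
\end{description}
\end{lemma}

\begin{proof}
Write $G(e^s)=E\Phi(s)$, where $\Phi(s)$ is the sum defining $G$ with indicators in place of probabilities. Then $|\Phi|\le B:=\sum_A|a_{|A|}|$. Let $N$ be the number of $j$ with $w_j\ne w_j^\circ$, so that $EN\le m\eps$.

For given $w$, call $s$ exceptional if some $|w_j-w_l|$ lies in $(e^s,2e^s]$. The exceptional values have Lebesgue measure at most $m^2$. For any other $s$, the relation $|w_j-w_l|\le e^s$ is an equivalence, and $\Phi(s)=\sum_if(k_i)$, where the $k_i$ are the sizes of its classes.

(i) Let $s\le\log t$ be not exceptional. Outside the event in (i), the unchanged coordinates lie in different classes, so there are at least $m-N$ classes. By (\ref{f}), $\Phi(s)\le\sum_i(k_i-1)/m\le N/m$. By Fubini's theorem, for all $s<\log t$,
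\[
\Psi(\log t)-\Psi(s)\le-(\eps^*-\eps-B\kappa)(\log t-s)+Bm^2 .
\]
Take $B\kappa\le(\eps^*-\eps)/2$. Then $\Psi\to\infty$ at $-\infty$. The same is true at $+\infty$, since $G(\infty)=f(m)>\eps^*$. So a smallest minimizer $s$ exists, and $\log t-s\le2Bm^2/(\eps^*-\eps)$.

(ii) Let $s\ge\log t$ be not exceptional. Outside the event in (ii), some class has at least $m-N$ elements. Since $f\ge0$, (\ref{f}) gives $\Phi(s)\ge\eps^*+c(\eps^*-N/m)$. The right side is always at most $f(m)\le B$. Hence for all $s>\log t$,
\[
\Psi(s)-\Psi(\log t)\ge\bigl(c(\eps^*-\eps)-2B\kappa\bigr)(s-\log t)-2Bm^2 .
\]
For small $\kappa$ this bounds $s-\log t$ at any minimizer.
\end{proof}

\begin{lemma}\label{lem:delta}
Let $H$ satisfy A1, and let $\eps<\eps^*$, or $\eps<1/2$ for a marginal design. Then $\Delta(\theta,F)$ is bounded uniformly over $\beta$, $\theta$ and $F\in\FI_\eps(P_{\beta,\theta,H})$.
\end{lemma}

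\begin{proof}
Let $\omega\in\Omega_\pi$ and $\sigma^2=\omega^\top\Sigma(\theta)\omega$. Chebyshev's inequality gives
\begin{equation}\label{tight}
P(|\omega^\top(y-x\beta)|>t\sigma)\le t^{-2}.
\end{equation}
For some $i$ we have $\theta_i\|Z_i^\top\omega\|^2\ge\sigma^2/(J+1)$. The variable $\omega^\top Z_i\zeta_i/\|Z_i^\top\omega\|$ has one of finitely many densities. Conditioning on $x$ and on the other effects therefore gives
\begin{equation}\label{anti}
\lim_{t\to0}\ \sup_{\beta,\beta',\theta}P_{\beta,\theta,H}\bigl(|\omega^\top(y-x\beta')|\le t\sigma\bigr)=0 .
\end{equation}
If $\pi$ is not marginal, take a union bound over $\Omega_\pi$, and apply Lemma \ref{lem:Q}(i) at every $\beta'$ and Lemma \ref{lem:Q}(ii) at the true $\beta$. This gives $v_\pi^-(\theta)/C\le q_\pi(F)^2\le Cv_\pi^+(\theta)$ for a constant $C$. If $\pi$ is marginal, the same bounds for the median follow directly from (\ref{tight}), (\ref{anti}) and $\eps<1/2$.
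\end{proof}

\begin{lemma}\label{lem:alg}
There is $C_1$, depending only on the design and the sets $\Omega_\pi$, such that if $v_\pi^-(\theta')\le Cv_\pi^+(\theta)$ for all proper $\pi$, then $\Sigma(\theta')\preceq C_1C\,\Sigma(\theta)$.
\end{lemma}

\begin{proof}
Fix $k$. Let $t$ be the largest of the numbers $\theta_0,\ldots,\theta_J$ for which $L_k\subseteq L_{\{i:\theta_i\ge t\}}$. It exists because $\theta_k$ has this property. The inclusion gives
\[
tZ_kZ_k^\top\preceq C_2\sum_{\theta_i\ge t}tZ_iZ_i^\top\preceq C_2\Sigma(\theta).
\]
With $S=\{i:\theta_i>t\}$, the couple $\pi=(S,k)$ is proper by the maximality of $t$. By (\ref{contr}), $v_\pi^+(\theta)\le C_3t$ and $\theta_k'\le C_4v_\pi^-(\theta')$. There are finitely many sets of indices, so $C_2,C_3,C_4$ can be chosen independently of $\theta$ and $\theta'$. Thus $\theta_k'Z_kZ_k^\top\preceq C_2C_3C_4C\,\Sigma(\theta)$, and we sum over $k$.
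\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
At $F=P_{\beta,\theta,H_N}$ the objective in (\ref{est}) takes its least possible value $C_0$ at $(\beta,\theta)$. So $d(\widehat\beta,\widehat\theta,F)=0$. Comparing conditional covariances given $x^{jl}$ shows that $\Sigma(\widehat\theta)=\Sigma(\theta)$.

Now let $F$ be as in Lemma \ref{lem:delta}, and let $C\geq C_0$ be a bound for $\Delta(\theta,F)$. Since $d\le1$, we have $\Delta(\widehat\theta,F)\le C+2$. Hence $v_\pi^-(\widehat\theta)\le C(C+2)v_\pi^+(\theta)$ for all $\pi$, and the same holds with $\theta$ and $\widehat\theta$ exchanged. Two applications of Lemma \ref{lem:alg} bound $\mathrm{KLD}(\Sigma(\widehat\theta),\Sigma(\theta))$.
\end{proof}

\section{Upper Bounds}

Let $\|\cdot\|$ be the total variation norm, and let $F_A$ be the marginal of $F$ on the coordinates in $A$. The first lemma turns nearly equal marginals into equal ones, which is why no continuity of $T$ is needed.

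\begin{lemma}\label{lem:exact}
Let $F^0,F^1$ be distributions on $\mathbb{R}^p$ with $\|F^0_A-F^1_A\|\le\tau$ for all $|A|\le r$. There are $\alpha\le3^p\tau$ and distributions $G^0,G^1$ such that the two mixtures $(1-\alpha)F^i+\alpha G^i$ have equal marginals on all these sets.
\end{lemma}

\begin{proof}
Let $\nu=F^0-F^1$, and let $\Pi_A\nu$ be its image under the map that sets the coordinates outside $A$ to zero. Put
\[
\tilde\nu=\sum_{|B|\le r}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}\,\Pi_A\nu .
\]
Then $\|\tilde\nu\|\le3^p\tau$. Let $|D|\le r$. Since $\Pi_D\Pi_A=\Pi_{D\cap A}$, the operator $\Pi_D$ annihilates the inner sum unless $B\subseteq D$. M\"obius inversion then gives $\Pi_D\tilde\nu=\Pi_D\nu$. So $F^0+\tilde\nu^-$ and $F^1+\tilde\nu^+$ have the same mass and the same marginals on all such $D$. Dividing by this mass gives the mixtures.
\end{proof}

\begin{lemma}\label{lem:flat}
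Let $V$ be a centered normal vector whose support is the subspace $L$, independent of the random vectors $X^0,X^1$. If the distributions of $X^0$ and $X^1$ modulo $L$ are at distance at most $\tau$, then those of $X^0+M^{1/2}V$ and $X^1+M^{1/2}V$ are at distance at most $\tau+o(1)$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Couple $X^0$ and $X^1$ so that $X^0-X^1\in L$ with probability at least $1-\tau/2$. A shift by a fixed element of $L$ changes the distribution of $M^{1/2}V$ by $o(1)$. Condition on $(X^0,X^1)$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix $\eps>\eps_{m,r}$ and a proper couple $(S,k)$, not marginal, whose largest block has $m$ cells. Call a cell null if $z_j^S=0$. Then also $z_j^k=0$. Divide the other cells into \emph{classes} of proportional rows $z_j^S$. We carry out the construction after multiplying each coordinate by a nonzero constant, so that these rows are equal within a class. Divide each class into \emph{subclasses} of equal rows $z_j^k$. A class has at most $m$ subclasses, and we label them $1,\ldots,m$, allowing empty ones.

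\emph{Step 1: two model distributions.} Let the $\zeta_i$, $i\ne k$, be standard normal. Let $\zeta_k$ be a standard normal vector multiplied by an independent scalar $R>0$ with $ER^2=1$. In (b) and (c) take $R=1$. In (a) let $\log R$ be uniform on an interval of length $\Lambda$, to be chosen later.

Let $\beta=0$, $0<\delta\le1$ and $M>0$. Let $\theta^0_i=M$ for $i\in S$ and $\theta^0_i=\delta$ otherwise. Let $\theta^1$ equal $\theta^0$, except that $\theta_k^1=1+\delta$. The two error vectors can be written as
\[
u^0=M^{1/2}Z_S\zeta_S+\delta^{1/2}(W+RZ_kg_1),\qquad u^1=u^0+RZ_kg_2,
\]
where $W=\sum_{i\notin S\cup\{k\}}Z_i\zeta_i$ and $g_1,g_2$ are independent standard normal vectors. Choose $\omega\perp L_S$ with $Z_k^\top\omega\ne0$. Then
\begin{equation}\label{far}
\frac{\omega^\top\Sigma(\theta^1)\omega}{\omega^\top\Sigma(\theta^0)\omega}\ge\frac{c_1}{\delta},
\end{equation}
where $c_1>0$ depends neither on $M$ nor on $\delta$.

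\emph{Step 2: the outliers.} Let $K,K'$ be optimal in (\ref{lp}). We define vectors $v^0,v^1$ that vanish on null cells and are constant on subclasses. In each class we use new independent randomness as follows.
\begin{itemize}
\item Draw a uniform subset $\cC$ of $\{1,\ldots,m\}$ of size $K$, and independent standard normal variables $\xi_0,\ldots,\xi_m$. On subclass $s$ put $v^0=0$ if $s\in\cC$, and $v^0=\xi_s-\xi_0$ otherwise.
\item Draw a uniform subset $\cC'$ of size $K'$, and a uniform element $s^*$ of $\cC'$. Let $X_s$ be the value of $Z_kg_2$ on subclass $s$, or a new standard normal variable if that subclass is empty. On subclass $s$ put $v^1=X_{s^*}$ if $s\in\cC'$, and $v^1=X_s$ otherwise.
\end{itemize}
Let $F^i$ be the distribution of $u^0+Rv^i$. A given coordinate of $u^0+Rv^0$ differs from that of $u^0$ with probability at most $E(m-K)/m$. A given coordinate of $u^0+Rv^1$ differs from that of $u^1$ with probability at most $E(K'-1)/m$. Both numbers are at most $\eps_{m,r}$. Also, by (\ref{mom}),
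\begin{equation}\label{incl}
P(B\subseteq\cC)=E\binom{K}{|B|}\Big/\binom{m}{|B|}=P(B\subseteq\cC'),\qquad 2\le|B|\le r .
\end{equation}

\emph{Step 3: the marginals modulo the large effects.} For $|A|\le r$ let $L$ be the projection of $L_S$ on the coordinates in $A$. We compare $F^0_A$ and $F^1_A$ modulo $L$.

Consider first (a) and (c), where it suffices to take $A=\{j,l\}$. Unless $j$ and $l$ lie in different subclasses of one class, both $v^0_A$ and $v^1_A$ belong to $L$, and the distributions agree modulo $L$. In (c) this covers all pairs.

In the remaining case we must compare the differences of the two coordinates. By (\ref{incl}), the event that both subclasses are in $\cC$ has the same probability as the event that both are in $\cC'$. On these events $v_j^i=v_l^i$, and the conditional distributions agree. Off these events, given the random sets and $s^*$, the difference is distributed as
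\[
\delta^{1/2}(W_j-W_l)+\sigma R\xi,
\]
with $\xi$ standard normal and independent of $W$ and $R$. Here $\sigma$ lies in a compact subset of $(0,\infty)$ that depends only on the design. The distributions of $\sigma R$ and $\sigma'R$ are at distance at most $2|\log(\sigma/\sigma')|/\Lambda$. So $F^0_A$ and $F^1_A$ are at distance at most $c_2/\Lambda$ modulo $L$, where $c_2$ depends only on the design.

Consider now (b). There are no null cells and no rescaling is needed. Within a class, $X_1,\ldots,X_m$ are independent standard normal variables. The classes that meet $A$ have linearly independent rows $z^S$. For a nested design this holds because the classes are the levels of the finest factor in $S$. For $r\le3$ it holds because the rows are $0$--$1$ vectors with the same positive sum, and no three vertices of a cube are collinear. Thus $L$ consists of all vectors on $A$ that are constant within classes.

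Modulo $L$ we may therefore add $\xi_0$ to $v^0$ in each class. Then $v^0$ takes one common standard normal value on the subclasses in $\cC$, and independent standard normal values on the others. The same description holds for $v^1$ with $\cC'$. Let $A'$ be the set of subclasses of the class that meet $A$. By (\ref{incl}) and inclusion--exclusion,
\[
P(\cC\cap A'=B)=P(\cC'\cap A'=B)\qquad\text{for all }B\subseteq A',\ |B|\ge2 .
\]
When the intersection has at most one element, all the values on $A'$ are independent. So the restrictions of $v^0$ and $v^1$ to $A$ have the same distribution within each class.

For a nested design, factor $k$ refines the factors in $S$, and so different classes are independent. For $r\le3$, at most one class contains two or more cells of $A$, and the other cells do not matter modulo $L$. Since $v^0$ and $v^1$ are independent of $u^0$, in both cases $F^0_A$ and $F^1_A$ agree modulo $L$.

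\emph{Step 4: conclusion.} Put $\tau=3^{-p}(\eps-\eps_{m,r})$. In (a) fix $\Lambda$ with $c_2/\Lambda\le\tau/2$. This determines $H$ independently of $\delta$. For each $\delta$, Lemma \ref{lem:flat} gives an $M$ such that $\|F^0_A-F^1_A\|\le\tau$ for all $|A|\le r$. Apply Lemma \ref{lem:exact}, undo the rescaling, and adjoin an independent uncontaminated $x$. We obtain members of $\FI_\eps(P_{0,\theta^0,H})$ and $\FI_\eps(P_{0,\theta^1,H})$ at which $T$ takes the same value.

If the bias were uniformly bounded at level $\eps$, we would have $\Sigma(\theta^1)\preceq C\,\Sigma(\theta^0)$ with $C$ independent of $\delta$. This contradicts (\ref{far}), and proves (a) and (b). In (c) we have $K=K'=1$, so Step 2 changes no cell. The two mixtures then lie in the classical neighborhoods, for any $\eps>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tau}]
Write $\Sigma=\eta(I_p+\gamma Z_1Z_1^\top)$. Let $d_{jl}$ be the squared Mahalanobis distance of the pair $(j,l)$, with its covariance matrix normalized to determinant one. The functional minimizes $\sum_{j<l}\tau_{jl}$ over $(\beta,\gamma)$, where
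\[
E\rho_1(d_{jl}/s_{jl})=1/2,\qquad \tau_{jl}=s_{jl}E\rho_2(d_{jl}/s_{jl}).
\]
The $\rho_i$ are continuous and nondecreasing, vanish at $0$, have supremum $1$, and increase strictly while below $1$. If $\rho_1(t)=1/4$, then $P(d_{jl}/s_{jl}>t)\ge1/4$. Hence $s_{jl}\rho_2(t)/4\le\tau_{jl}\le s_{jl}$.

Let $1/4<\eps<1/2$, and take true parameters $\beta=0$ and $\theta_0+\theta_1=1$. Choose two disjoint events of probability $\eps$. On the first replace $y_1$ by $y_2+1$, and on the second replace $y_2$ by $y_1+1$. All second moments stay bounded, so the objective at $(0,0)$ is bounded uniformly in $\theta$.

For every $(\beta,\gamma)$ we have $d_{12}\ge(1+2\gamma)^{1/2}(y_1-y_2)^2/2$. Therefore
\[
\rho_1\bigl((1+2\gamma)^{1/2}/(2s_{12})\bigr)\le1/(4\eps)<1 ,
\]
and $\tau_{12}\ge c_3(1+2\gamma)^{1/2}$ with $c_3>0$ independent of $\theta$. So $\widehat\gamma$ is bounded above uniformly in $\theta$. The true ratio $\theta_1/\theta_0$ is unbounded, and hence so is KLD.
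\end{proof}

\section{Evaluation of the Constants}\label{app:const}

\begin{proof}[Proof of Theorem \ref{th:const}]
\emph{Pairs.} The case $m=1$ is trivial, so let $m\ge2$. The piecewise linear interpolant of $k(k-1)$ at $0,\ldots,m$ is the convex nondecreasing function
\[
\phi(t)=\max_{i=0,\ldots,m-1}\{2it-i(i+1)\}.
\]
Suppose that $K,K'$ are feasible with value $\eps$ in (\ref{lp}). By Jensen's inequality,
\[
\phi(m(1-\eps))\le EK(K-1)=EK'(K'-1)\le mE(K'-1)\le m^2\eps .
\]
Solving for $\eps$ shows that $\eps$ is at least the right side of (\ref{pairs}).

Conversely, let $\eps$ equal that number. Then $\phi(m(1-\eps))=m^2\eps>0$, so $m(1-\eps)>1$. Take $K$ on two consecutive integers with mean $m(1-\eps)$, and $K'$ on $\{1,m\}$ with $E(K'-1)=m\eps$. These satisfy (\ref{mom}), which proves (\ref{pairs}). The line at which the maximum defining $\phi(m(1-\eps))$ is attained also shows that $f(k)=k(k-1)/m^2$ satisfies (\ref{f}).

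\emph{An extremal polynomial.} Let now $\eps$ be the right side of (\ref{limit}). It lies in $(0,1/2)$ and satisfies $(r-1)^2(1-\eps)(1-2\eps)=\eps^2$. Put
\[
\mu_0=\frac{(r-1)(1-2\eps)}{\eps},\qquad\nu_0=\frac{1-2\eps}{1-\eps},
\]
so that $(r-1)\mu_0+\nu_0=1$. For real $\mu,\nu$ and $t=\sin^2\varphi$, $0\le\varphi\le\pi/2$, define
\[
h_{\mu,\nu}(t)=\bigl[\mu\cos\varphi\,\sin((r-1)\varphi)+\nu\sin\varphi\,\cos((r-1)\varphi)\bigr]^2 .
\]
The right side is an even trigonometric polynomial of period $\pi$ and degree at most $2r$. So $h_{\mu,\nu}$ is a polynomial in $t$ of degree at most $r$. Moreover
\begin{equation}\label{h}
h_{\mu,\nu}(0)=0,\quad h_{\mu,\nu}'(0)=((r-1)\mu+\nu)^2,\quad 0\le h_{\mu,\nu}(t)\le\mu^2(1-t)+\nu^2t ,
\end{equation}
the last by the Cauchy--Schwarz inequality. For $h=h_{\mu_0,\nu_0}$ we have
\[
h(t)=(\mu_0^2(1-t)+\nu_0^2t)\sin^2\psi,\qquad\psi=(r-1)\varphi+\arg(\mu_0\cos\varphi+\mathrm{i}\,\nu_0\sin\varphi).
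\]
The phase $\psi$ increases strictly from $0$ to $r\pi/2$. So there are $0=t_0<t_1<\cdots<t_r=1$ such that $h(t_i)=0$ for even $i$, and $h(t_i)$ equals its upper bound in (\ref{h}) for odd $i$.

\emph{Matching moments.} Lagrange interpolation gives $g'(0)=\sum_iw_ig(t_i)$ for all polynomials $g$ of degree at most $r$. Here $w_i$ has the sign $(-1)^{i-1}$ and $\sum_iw_i=0$. Let $w$ be the sum of the positive $w_i$. Let $U$ take the value $t_i$ with probability $|w_i|/w$ for odd $i$, and let $U'$ do the same for even $i$. Then
\begin{equation}\label{quad}
Eg(U)-Eg(U')=g'(0)/w .
\end{equation}
In particular $EU^s=EU'^s$ for $2\le s\le r$. By (\ref{h}) and (\ref{quad}),
\[
((r-1)\mu+\nu)^2/w\le\mu^2E(1-U)+\nu^2EU
\]
for all $\mu,\nu$, with equality at $(\mu_0,\nu_0)$. Differentiating at this point gives $(r-1)/w=\mu_0E(1-U)$ and $1/w=\nu_0EU$. Hence $E(1-U)/EU=\eps/(1-\eps)$. It follows that $EU=1-\eps$, that $1/w=1-2\eps$, and, by (\ref{quad}), that $EU'=\eps$.

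Given $U$ and $U'$, let $N$ and $N'$ be binomial with parameters $(m,U)$ and $(m,U')$. Put $K=\max(N,1)$ and $K'=\max(N',1)$. For $s\ge2$ we have $E\binom Ks=\binom msEU^s$, and likewise for $K'$, so (\ref{mom}) holds. Since $P(N=0)>0$ and $P(N'\ge1)>0$, both $E(m-K)$ and $E(K'-1)$ are smaller than $m\eps$. Thus $\eps_{m,r}<\eps$.

\emph{The limit.} Let $K,K'$ be optimal in (\ref{lp}) and put $g(t)=t-h(t)$. This polynomial has no constant or linear term. For fixed $s$, $\binom ks/\binom ms=(k/m)^s+O(1/m)$ uniformly in $k\le m$. So (\ref{mom}) and $h\geq0$ give
\[
Eg(K/m)=Eg(K'/m)+O(1/m)\le EK'/m+O(1/m)\le\eps_{m,r}+O(1/m).
\]
On the other hand $g(t)\ge t-\mu_0^2(1-t)-\nu_0^2t$. This affine function is increasing because $\nu_0<1$, and its value at $1-\eps$ is $1-\eps-1/w=\eps$. Since $EK/m\ge1-\eps_{m,r}>1-\eps$, we get $Eg(K/m)\ge\eps$. Therefore $\eps_{m,r}\ge\eps-O(1/m)$.
\end{proof}

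\end{document}
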